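# On the Agnostic Learnability of Acyclic Probabilistic Finite Automata

Claude

*Autonomous unpublished manuscript*

Ron, Singer, and Tishby showed that an acyclic probabilistic finite automaton (APFA) with $\mu$-distinguishable states can be learned from the strings it generates. They asked what can be done when the source is not an automaton. We give an algorithm for an *arbitrary* source of strings of length at most $D$. It outputs an APFA whose Hellinger distance from the source is at most $O(\mu^{-1}\log D)$ times that of the best $\mu$-distinguishable automaton with $n$ states, plus an arbitrarily small term. The factor depends neither on $n$ nor on the alphabet, and a bound in KL-divergence follows. The algorithm runs in quasi-polynomial time.

Under a subexponential hardness assumption for noisy parity, we show that the power of $\mu$ is optimal and that this guarantee cannot be obtained in polynomial time. We also give a polynomial-time version with a larger factor.

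## 1. INTRODUCTION

Probabilistic automata are fitted to handwriting, speech, and biological sequences, although such data are not really produced by automata. The guarantees for learning them efficiently nevertheless assume that the model is exact. The basic result is Theorem 1 of Ron, Singer, and Tishby [19]. It concerns APFAs in which, for every two states, the probabilities of some string differ by at least $\mu$. If the sample comes from such an APFA, a state-merging algorithm finds a hypothesis with small KL-divergence in polynomial time. The last question of [19] is whether there is an *agnostic* algorithm, which competes with the best automaton when the source is something else.

In this paper we answer this question for distinguishable automata. Let $P$ be any distribution on strings of length at most $D$ over an alphabet $\Sigma$. Let $\mathrm{opt}$ be its squared Hellinger distance from the class of $\mu$-distinguishable automata with at most $n$ states, and let $N=n|\Sigma|D/(\varepsilon\mu)$. From random examples alone, and in time $N^{O(\log D\log N)}$, our algorithm finds an APFA $\hat M$ of polynomial size such that

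$$H^2(P,\hat M)\le O\!\left(\frac{\log^2D}{\mu^2}\right)\mathrm{opt}+\varepsilon,\tag{1}$$

$$\mathcal D_{KL}[P\,\|\,\hat M]\le O\!\left(\frac{D\log^2D\,\log N}{\mu^2}\right)\mathrm{opt}+\varepsilon.\tag{2}$$

Here $\mathrm{opt}$ is at most the best KL-divergence in the class, and at most twice the best variation distance. For example, suppose that a fraction $c\mu^2/\log^2D$ of an automaton's distribution is changed arbitrarily, where $c$ is a small constant. Then (1) still gives a small error, however many states there are.

The price of this guarantee is quasi-polynomial time and sample size, where [19] needs only polynomial resources. We prove that superpolynomial time is unavoidable if learning parity with noise in dimension $\ell$ takes time $2^{\ell^c}$ for some $c>1/2$. Under the same assumption the exponent of $\mu$ cannot be lowered. If a factor polynomial in $n$ is acceptable, a simple version of the algorithm runs in polynomial time. For $\mathrm{opt}=0$ that version gives back the theorem of [19].

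The main difficulty is that errors in state merging reproduce themselves. A wrong merge sends strings to the wrong node, where they distort the statistics that decide later merges. Our key observation is that these strings are described by a disjunction: they have used at least one edge from an unknown set. We show that under *every* Markov chain, with no mixing assumption, such a disjunction lies between two nearby polynomials of polylogarithmic degree. The algorithm reweights the data until it is dominated by a Markov chain on low-degree polynomials. It can then make its statistics reliable for all possible sets of wrong edges at once, without finding the actual one.

### 1.1. Other Related Work

Clark and Thollard [11] extended [19] to automata with cycles. Palmer and Goldberg [17] treated variation distance. Balle, Castro, and Gavaldà [2, 3] gave sharper analyses, a statistical query formulation, and streaming algorithms, and streaming was recently revisited in [4]. All these guarantees are for an exact automaton source. A learner that uses $m$ strings automatically tolerates $\mathrm{opt}\ll1/m$, but this tolerance vanishes polynomially with the size of the automaton. Gavaldà *et al.* [12] apply state merging to hidden Markov sources.

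Abe and Warmuth [1] allow arbitrary sources, but their training takes exponential time. Kearns *et al.* [15] showed that without distinguishability even an exact APFA can encode noisy parity. We know of no earlier subexponential algorithm with a factor independent of $n$.

We use several known ideas.

- Merging by signatures, level by level, is from [19].
- Filtering was used for Bayesian networks of *known* structure by Cheng *et al.* [10], and on-line, with a dyadic analysis, by Kane *et al.* [14].
- Removing outliers by a linear program, so as to preserve sandwiching polynomials, is due to Klivans, Stavropoulos, and Vasilyan [16]. Their reference distribution is given, while ours has to be learned along with the graph.
- Our subroutine Calibrate is the multicalibration procedure of Hébert-Johnson *et al.* [13]. Cancelling conflicting mass goes back to the majority algorithm of Boyer and Moore [9].
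- The passage from $L_2$ approximation to sandwiching follows Bazzi [5] and Razborov [18].
- The weights in the proof of Lemma 5.4 adapt the second-moment argument of Benjamini, Pemantle, and Peres [6].

### 1.2. Organization of the Paper

Sections 2 and 3 contain the definitions and the model. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 gives the polynomial-time version, Section 7 the hardness results, and Section 8 some open questions. The lemmas are proved in the Appendix.

## 2. PRELIMINARIES

As in [19], a *probabilistic finite automaton* (PFA) $M$ has a set of states $Q$, a starting state $q_0$, a final state $q_f\notin Q$, an alphabet $\Sigma$, and a final symbol $\zeta$. Put $\Gamma=\Sigma\cup\{\zeta\}$. In state $q$ the automaton emits $\sigma\in\Gamma$ with probability $\gamma(q,\sigma)$ and moves to $\tau(q,\sigma)$. It enters $q_f$ exactly when it emits $\zeta$, which eventually happens with probability one. An APFA is a PFA whose graph is acyclic.

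We pad every string with further copies of $\zeta$, emitted by $q_f$. We also extend $\tau$ to transitions of probability zero, arbitrarily subject to $\tau(q,\zeta)=q_f$ and $\tau(q,\sigma)\in Q$ for $\sigma\in\Sigma$. Every prefix $x$ then leads to a state $q(x)$.

We write $M$ also for the generated distribution, and $M_q$ for the distribution generated from $q$. For a distribution $P$, we let $P(x)$ be the probability of the prefix $x$, $P_x$ the law of its continuation, and $P(f)$ the expectation of $f$. A *test string* is a nonempty member of $\Sigma^*\cup\Sigma^*\zeta$.

DEFINITION 2.1. $M$ is *$\mu$-distinguishable* if for all distinct $q,q'\in Q$ there is a test string $s$ with $|M_q(s)-M_{q'}(s)|\ge\mu$.

The Hellinger distance is defined by $H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. It is a metric, it does not increase when a map is applied to both distributions, and its square is jointly convex. We have $H^2(P,P')\le\mathcal D_{KL}[P\|P']$. Conversely, by [7, Lemma 5],

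$$P\le BP'\quad\Longrightarrow\quad\mathcal D_{KL}[P\|P']\le(2+\ln B)\,H^2(P,P').\tag{3}$$

LEMMA 2.1. *Let $H=H(P,P')$.*

1. *For every function $f$, $|P(f)-P'(f)|\le H\sqrt{2P(f^2)+2P'(f^2)}$. For every event $X$, $|P(X)-P'(X)|\le H$. If $P(X)\ge4P'(X)$, then $P(X)\le4H^2$ and $P'(X)\le H^2$.*
2. *Let $P,P'$ be laws of sequences, and cut the sequences by a common stopping rule. If the cut laws have squared distance at most $a$, and under $P$ the rule stops with probability at most $b$, then $H^2\le3a+3b$.*
3. *Let $P'=M$ be a PFA and put $H_x=H(P_x,M_{q(x)})$. If the numbers $c(x)\ge0$ sum to at most $1$ over the prefixes of each string, then $\sum_xc(x)P(x)H_x^2\le4H^2$.*

## 3. THE LEARNING MODEL

A *source* is any distribution $P$ on the strings in $\Sigma^*\zeta$ of length at most $D$, where $D\ge2$. The learner is given $n,\Sigma,D$, parameters $\mu,\varepsilon,\delta\in(0,1]$, and independent strings from $P$. Let

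$$\mathrm{opt}=\inf_M H^2(P,M),$$

where $M$ ranges over the $\mu$-distinguishable PFAs with at most $n$ states. These automata may have cycles. The learner does not know $\mathrm{opt}$.

DEFINITION 3.1. A hypothesis $\hat M$ is *$(\Lambda,\varepsilon)$-good* with respect to $P$ if $H^2(P,\hat M)\le\Lambda\cdot\mathrm{opt}+\varepsilon$. It is *$(\Lambda,\varepsilon)$-good in KL-divergence* if $\mathcal D_{KL}[P\|\hat M]\le\Lambda\cdot\mathrm{opt}+\varepsilon$.

The learner must output a good APFA with probability at least $1-\delta$. When $\mathrm{opt}=0$, the second notion is that of an $\varepsilon$-good hypothesis in [19].

## 4. THE LEARNING ALGORITHM

### 4.1. An Informal Description of the Algorithm

The algorithm builds a leveled graph in $D$ stages. It also maintains a weight in $[0,1]$ for each prefix, and it discards data by lowering weights. The weight used in stage $d$ depends only on the first $d$ symbols. Discarding therefore does not change the law of the continuation of any prefix.

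Each stage has three main steps. **Trim** discards mass until no nonnegative polynomial of low degree is much larger on the data than on a Markov chain fitted to the data. **Cancel** looks, within each new edge, for two groups of prefixes that predict different futures, and discards equal amounts of both. When no such groups remain, the edge has a well-defined signature. **Merge** then directs edges with similar signatures to a common node.

### 4.2. A Formal Description of the Algorithm

Let $C_0$ be a large absolute constant, and set

$$J=\lfloor\log_2D\rfloor+1,\quad \varepsilon_1=\frac{\varepsilon}{C_0J^2},\quad r=\frac1{\lceil20/\mu\rceil},\quad W=\Big\lceil\frac{nD}{\varepsilon_1}\Big\rceil,\quad E=(W+1)|\Gamma|,$$

$$\lambda=\frac{\varepsilon_1r^2}{DE},\quad t=\Big\lceil(4J+8)\ln\frac{D^4}{\varepsilon_1r}\Big\rceil,\quad k=2t+5,\quad Z=(4DE)^k,\quad\alpha=\frac{\lambda^2}{Z},\quad A=2048.$$

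Divide $[0,1]$ into $1/r$ consecutive *bins* of width $r$.

The edges of level $d$ are the pairs $(v,\sigma)$, where $v$ is a node of level $d-1$ and $\sigma\in\Gamma$. There are at most $E$ of them. In stage $d$ each one either receives an end node or is *dropped*. A *path* is a prefix $x$ of length $d$ whose first $d-1$ symbols use no dropped edge. It determines edges $e_1,\dots,e_d$. Prefixes that are not paths have weight zero.

A *monomial* of degree $j$ is a product of $j$ indicators of the form $\mathbf 1[e_i=e]$. A *polynomial* $p$ is a linear combination of monomials, and $\|p\|$ is the sum of the absolute values of its coefficients.

During stage $d$, with the current weights $w$, we write

$$\nu(f)=\mathbb E_{z\sim P}[w(z_1\cdots z_d)f(z)],\qquad\nu_e(f)=\nu(\mathbf 1[e_d=e]f).$$

Let $y_s$ indicate that the test string $s$ immediately follows position $d$. Unless stated otherwise, expectations are estimated from fresh strings to within $\alpha/4$.

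The algorithm assigns each edge a probability $\hat\gamma(e)$ and a survival rate $\kappa(e)$. These define the *reference chain* $R$. It starts at the root, draws an edge according to $\hat\gamma$, and continues from the end of that edge with probability $\kappa(e)$. Otherwise it halts. The probability that it draws the edges of a path $x$ is

$$R_d(x)=\prod_{j\le d}\hat\gamma(e_j)\prod_{j<d}\kappa(e_j).$$

**Algorithm Learn-Agnostic-PFA**

1. Draw $O(\lambda^{-1}\ln(D/(\lambda\delta)))$ strings. Let $S$ be the set of test strings that occur in them as substrings. Create the root, and give the empty prefix weight $1$.
2. For $d=1,\dots,D$:
   - (a) Create the edges of level $d$ and set $w(x\sigma):=w(x)$. Let $a(e)=\nu_e(1)$, and obtain nonnegative estimates $\hat a(e)\in[a(e)-\alpha,a(e)]$. Make $\hat\gamma(v,\cdot)$ proportional to $\hat a(v,\cdot)$, or uniform if these all vanish.
   - (b) Call **Trim**.
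   - (c) Call **Cancel**$(e)$ for each new edge $e$ whose symbol is in $\Sigma$.
   - (d) Call **Merge**.
   - (e) Let $b(e)=\nu_e(1)$, and obtain estimates $\hat b(e)\in[b(e),b(e)+\alpha]$. If $e$ was dropped, set $\kappa(e):=0$. Otherwise set $\kappa(e):=\min(1,\hat b(e)/\hat a(e))$, read as $1$ when $\hat a(e)=0$.
3. Let $\hat P$ be the distribution on $\Gamma^D$ that follows $\hat\gamma$, and emits uniform symbols after a dropped edge. Mix each of its next-symbol distributions with the uniform one, giving the latter weight $\varepsilon_1/D$. End the string at the first $\zeta$, and force $\zeta$ at step $D$. Output the resulting APFA $\hat M$.

**Subroutine Trim**

1. Among polynomials of degree at most $k$ with $\|p\|\le1$, maximize an empirical estimate of $\nu(p)-A\,R_d(|p|)$. The second term is estimated from simulated runs of $R$. This is a linear program.
2. If the maximum is less than $\alpha$, return. Otherwise multiply $w$ by $1-\max(p,0)$ and go to step 1.

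**Function Calibrate**$(e,s)$

1. Set $\varphi:=0$, as a function on paths.
2. While some bin $B$ and monomial $m$ of degree at most $k$ give an estimate of $\nu_e(\mathbf 1[\varphi\in B]\,m\,(y_s-\varphi))$ of absolute value at least $3\alpha/2$: add $\pm\alpha\,\mathbf 1[\varphi\in B]\,m$ to $\varphi$, with the sign of the estimate, and clip $\varphi$ to $[0,1]$.
3. Return $\varphi$.

**Subroutine Cancel**$(e)$

1. For each $s\in S$, let $\varphi_s:=$ **Calibrate**$(e,s)$. Call a bin $B$ *heavy* for $s$ if the estimate $m_B$ of $\nu_e(\varphi_s\in B)$ is at least $\lambda$.
2. If some $s$ has two heavy bins whose indices differ by at least $3$, choose one such pair. For each of its two bins $B$, multiply $w$ by $1-\lambda/m_B$ on $\{e_d=e,\ \varphi_s\in B\}$. Go to step 1.
3. For $s\in S$, let $\mathrm{sig}_e(s)$ be the center of three consecutive bins that include all the heavy ones. For other test strings let $\mathrm{sig}_e(s)=0$.

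**Subroutine Merge**

1. Direct all new edges with symbol $\zeta$ to one new node. Estimate $\nu_e(1)$ for the other new edges.
2. Repeat $W$ times, or until no edges remain. For each remaining edge $e$, consider the group of remaining edges $e'$ with $\|\mathrm{sig}_{e'}-\mathrm{sig}_e\|_\infty\le6r$. Choose the $e$ whose group has the largest estimated mass, and direct this group to a new node with signature $\mathrm{sig}_e$.
3. Drop the remaining edges and set $w:=0$ on them.

## 5. ANALYSIS OF THE LEARNING ALGORITHM

THEOREM 1. *For every source $P$, Algorithm* **Learn-Agnostic-PFA** *outputs an APFA with $O(nD^2\log^2D/\varepsilon)$ states which, with probability at least $1-\delta$, is $(O(\mu^{-2}\log^2D),\varepsilon)$-good with respect to $P$. Its running time and sample size are*

$$N^{O(\log D\cdot\log(D/(\varepsilon\mu)))}\cdot\mathrm{poly}(\log(2/\delta)).$$

*If the algorithm is run with accuracy $\varepsilon/(CD\log N)$, for a large constant $C$, the hypothesis is also $(O(\mu^{-2}D\log^2D\log N),\varepsilon)$-good in KL-divergence. The exponent of $N$ is then $O(\log D\log N)$.*

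Fix a $\mu$-distinguishable PFA $M$ with at most $n$ states, and let $\eta=H^2(P,M)$.### 5.1. Motivating Discussion

Suppose that a mass $\theta$ of strings has gone to wrong nodes. Such strings can conceal the signature of an edge on which they form a fraction of about $\mu$. Ordinary state merging may thus misdirect a mass $\theta/\mu$ at the next level, and more at the level after that.

After Cancel, the signature of an edge is accurate for the *correctly directed* strings on it, even if they are a small minority. A new wrong merge of these strings is then due to a real difference between $P$ and $M$ in their continuations. Each string is misdirected for the first time only once, so Lemma 2.1(3) bounds their total mass by $O(\eta/\mu^2)$.

This argument needs the domination that Trim provides. It remains to show that Trim does not discard too much, which requires the reference chain to be close to $M$. That follows from the same domination, applied to polynomials of degree two.

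### 5.2. A Good Run—Formal Definitions

DEFINITION 5.1. A run is *good* if all estimates have their stated accuracy, the objective in Trim is always accurate to $\alpha/4$ uniformly in $p$, and $S$ contains every $s$ with $P(y_s)\ge\lambda$ at some level.

Let $R(e)$ and $R(v)$ be the probabilities that the reference chain draws $e$ and reaches $v$.

LEMMA 5.1. *Within the time bound of Theorem 1, the run is good with probability at least $1-\delta$. In a good run:*

1. *From the end of Trim to the end of stage $d$, every polynomial $p$ of degree at most $k$ that is nonnegative on paths satisfies $\nu(p)\le A\,R_d(p)+2\alpha\|p\|$.*
2. *When Calibrate returns, $|\nu_e(\mathbf 1[\varphi\in B]\,p\,(y_s-\varphi))|\le2\alpha\|p\|$ for every bin $B$ and every $p$ of degree at most $k$.*
3. *$\kappa(e)a(e)\ge b(e)$ for every edge, and $\sum_e|R(e)-a(e)|=O(\varepsilon_1)$, where the sum is over all levels.*

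From now on we fix a good run.

LEMMA 5.2. *Mark any set of edges, and let $F$ indicate that none of $e_1,\dots,e_{d-1}$ is marked. There are polynomials $p^-,p^+$ of degree at most $k$ such that $p^-\le F\le p^+$ on all paths,*

$$\|p^-\|+\|p^+\|\le Z,\qquad\text{and}\qquad R_d(p^+-p^-)\le2\varepsilon_1r/D.$$

We now label the nodes by states of $M$. The root has label $q_0$, and the nodes entered by $\zeta$ have label $q_f$. Any other node is labeled by a state $q\in Q$ for which $M_q$ is nearest to the node's signature, in the supremum norm over test strings. Write $q_v$ for the label of $v$, and $\gamma_v=\gamma(q_v,\cdot)$.

For $e=(v,\sigma)$ put $q_e=\tau(q_v,\sigma)$. An edge $e$ is *wrong* if it has an end node and that node's label is not $q_e$. A path $x$ is *sound* if none of $e_1,\dots,e_{d-1}$ is wrong. In that case $q(x)=q_{e_d}$.

Attach to a random string an independent uniform number $U\in(0,1]$. The string *survives* level $d$ if $U$ is at most the final weight of its prefix of length $d$. Under $P$, define:

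- $\theta$, the probability that the string survives a level at which its edge is wrong;
- $K=\sum_e(a(e)-b(e))$, the probability that it fails to survive some level;
- $K_1$, the part of $K$ discarded by Trim, and $K_0=K-K_1$.

LEMMA 5.3. $\theta+K_0=O(\eta/\mu^2+\varepsilon_1)$.

To measure the errors in the next-symbol probabilities, let

$$\Delta_v=\sum_\sigma\frac{(\hat\gamma(v,\sigma)-\gamma_v(\sigma))^2}{\hat\gamma(v,\sigma)+\gamma_v(\sigma)}\in[0,2],$$

with $0/0=0$. This quantity lies between $H^2(\hat\gamma(v,\cdot),\gamma_v)$ and twice that value. Whenever the reference chain reaches a node $v$ of level less than $D$, let an *alarm* ring with probability $\Delta_v/2$, independently of the chain's moves. Let $h$ be the probability that some alarm rings. Let $R'$ be the chain obtained from $R$ by replacing each $\hat\gamma(v,\cdot)$ by $\gamma_v$.

LEMMA 5.4. (1) $H^2(R,R')\le27h$. (2) $h=O(J^2(\eta+\theta+\varepsilon_1))$.

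LEMMA 5.5. (1) $H^2(P,\hat P)=O(\eta+\theta+h+K)$. (2) $K_1\le K/2+O(\eta+\theta+h)$.

### 5.3. Proof of Theorem 1

Goodness of the run does not depend on $M$. By Lemmas 5.3 and 5.4(2), each of $\theta$, $K_0$, and $h$ is $O(J^2(\eta/\mu^2+\varepsilon_1))$. Lemma 5.5(2) gives $K\le2K_0+O(\eta+\theta+h)$, so the same bound holds for $K$. By Lemma 5.5(1) it holds for $H^2(P,\hat P)$.

The mixing in step 3 changes $\hat P$ by at most $\varepsilon_1$ in variation distance, and hence by at most $2\varepsilon_1$ in $H^2$. The rest of step 3 applies a map that fixes every string of $P$. Therefore

$$H^2(P,\hat M)=O(J^2\eta/\mu^2)+O(J^2\varepsilon_1).$$

The last term is at most $\varepsilon$ when $C_0$ is large. Taking the infimum over $M$ proves the first claim. There are $O(DW)$ states, and Lemma 5.1 gives the running time.

Every string of length at most $D$ has probability at least $(\varepsilon_1/(D|\Gamma|))^D$ under $\hat M$. By (3), $\mathcal D_{KL}[P\|\hat M]=O(D\log N)\,H^2(P,\hat M)$, which proves the second claim. ∎

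## 6. A POLYNOMIAL-TIME VERSION OF THE ALGORITHM

Wrong merges can be avoided altogether by dropping every edge that the error in the model could distort. This is faster, but the loss is paid once for each edge.

THEOREM 2. *There is an algorithm, running in time polynomial in $N$ and $\log(2/\delta)$, whose output is $(O(n|\Sigma|D^2\mu^{-2}\log N),\varepsilon)$-good in KL-divergence with probability at least $1-\delta$.*

*Proof.* Set $\varepsilon_1=N^{-C}$ for a large constant $C$, and $\alpha=\varepsilon_1/(DE)^2$. For each guess $\eta_0\in\{\varepsilon_1,2\varepsilon_1,4\varepsilon_1,\dots\}\cap[0,4]$, run the algorithm without Trim and Cancel. Before Merge, drop the edges with symbol in $\Sigma$ for which $\hat a(e)<4\eta_0/r^2$. For the other such edges, let $\mathrm{sig}_e$ be the empirical prefix frequencies of polynomially many continuations of $e$. By Hoeffding's inequality and a union bound over at most $|\Gamma|^{D+1}$ strings, these are all accurate to within $r$ with the required probability.

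Consider a guess with $\max(\eta,\varepsilon_1)\le\eta_0\le2\max(\eta,\varepsilon_1)$, and suppose that no earlier edge is wrong. By Lemma 2.1(1) and (3) and Jensen's inequality, on each remaining edge $e$ the conditional probability of every test string $s$ is within $\sqrt{4\eta/a(e)}\le r$ of $M_{q_e}(s)$. Hence Merge groups these edges exactly according to $q_e$. It creates at most $n+1$ nodes and no wrong edge, and drops nothing more. By induction,

$$\theta=0,\qquad K=O(n|\Sigma|D\eta_0/\mu^2).$$

Convexity of $H^2$ and Lemma 2.1(3), applied to each level separately, give $h\le\frac12\sum_vR(v)\Delta_v=O(D\eta+\varepsilon_1)$.

The proofs of Lemmas 5.1(3), 5.4(1), and 5.5(1) use neither Trim nor Cancel. Together with (3) they give the claimed bound for this guess, with $\varepsilon/2$ in place of $\varepsilon$. All candidates have log-loss $O(D\log N)$ on every string. A validation sample of polynomial size therefore selects one whose divergence is within $\varepsilon/2$ of the best. ∎

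## 7. HARDNESS RESULTS

A *noisy parity example* with secret $s\in\mathbb F_2^\ell$ is a pair $(v,\langle s,v\rangle+\xi)$, where $v$ is uniform and the independent bit $\xi$ equals $1$ with probability $1/4$. The assumption $\mathrm{LPN}(c)$ is that no algorithm running in time $2^{\ell^c}$ distinguishes such examples, for a uniform secret, from uniform pairs with advantage $1/100$ for infinitely many $\ell$. The best known algorithms take time $2^{\Theta(\ell/\log\ell)}$ [8], which is consistent with every $c<1$.

Say that a learner has *weak factor* $\Lambda$ if it guarantees

$$H^2(P,\hat M)\le\Lambda\inf_M\mathcal D_{KL}[P\|M]+\varepsilon.$$

Either notion in Definition 3.1 implies this guarantee.

THEOREM 3. *Assume $\mathrm{LPN}(c)$ for some $c>0$.*

1. *For no $a>0$ is there a learner with running time $2^{(\log N)^{O(1)}}$ and weak factor $(n|\Sigma|D)^{O(1)}\mu^{-2+a}$.*
2. *For no $a<2c$ is there a learner with running time $2^{O((\log N)^a)}$ and weak factor $(D\log N)^{O(1)}\mu^{-2}$. This holds even when $D\le\log^2N$.*

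For $c>1/2$, part 2 excludes polynomial time for both (1) and (2). When $D\le\log^2N$, our algorithm takes time $2^{(\log N)^{2+o(1)}}$. If $\mathrm{LPN}(c)$ holds for all $c<1$, this exponent $2$ is optimal.

*Proof.* **The automaton.** Fix integers $g\ge0$ and $j\ge1$, a number $0<\beta\le2^{-jg-1}$, and independent uniform secrets $s,u\in\mathbb F_2^\ell$. If $g>0$, split $s$ evenly into blocks $s_1,\dots,s_g$. Let $m=g+\ell+1$.

A state of $M$ consists of a position $p\le m$ and bits $h_1,\dots,h_g,z$, which are initially zero. There is also a terminal state that emits $\zeta$. Every other symbol is tagged with the position at which it is emitted. At each position the automaton *exits* with probability $1/(2m)$. Otherwise it does the following.

- At $p\le g$ it emits, as one symbol, $j$ uniform vectors $x_{p,1},\dots,x_{p,j}$ of the length of $s_p$. It sets $h_p=1$ if all $j$ inner products with $s_p$ equal $1$.
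- At $g<p<m$ it emits a uniform bit $x_p$ and adds $u_{p-g}x_p$ to $z$.
- At $p=m$ it emits the *label* $z$, flipped with probability $1/4$, and enters the terminal state.

On exit it emits $(p,i,y)$ and enters the terminal state. Here $i$ is uniform in $\{0,\dots,g\}$ and $y\in\{\pm1\}$. For $i\ge1$ the mean of $y$ is $\beta h_i$. For $i=0$ its mean is $0$ if $p\le g$, and otherwise it is

$$\beta(-1)^z\prod_{i'=1}^g(1-2^jh_{i'}).\tag{4}$$

The product has absolute value between $1$ and $2^{jg}$. Any two nonterminal states therefore differ by at least $\mu:=\beta/(4m^2)$ on some exit symbol, and $\zeta$ distinguishes the terminal state. So $M$ is a $\mu$-distinguishable APFA, with $n\le m2^{g+1}+1$ and $D=m+1$.

**Three sources.** Obtain $P_2$ from $M$ by making $y$ uniform whenever $i\ge1$. Obtain $P_1$ by making $y$ always uniform, and $P_0$ by making the label uniform as well. The source $P_0$ involves no secret. Samples of $P_1$ can be produced from noisy parity examples with secret $u$, and uniform pairs produce $P_0$ instead.

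For $g>0$, samples of $P_2$ can be produced from examples with secret $s$ by a simulator that chooses $u$ itself. Only the exits governed by (4) need attention. Write $x_{i,T}=\sum_{l\in T}x_{i,l}$, and note that

$$1-2^jh_i=\sum_{\emptyset\ne T\subseteq\{1,\dots,j\}}(-1)^{1+|T|+\langle s_i,x_{i,T}\rangle}.$$

For such an exit, choose nonempty sets $T_1,\dots,T_g$ uniformly and take an example $(v,b)$. Choose the vectors $x_{i,l}$ uniformly subject to $(x_{1,T_1},\dots,x_{g,T_g})=v$. They are then uniform and independent of the sets $T_i$. With probability $2\beta(2^j-1)^g\le1$ output

$$y=(-1)^{z+b+\sum_i(1+|T_i|)},$$

and otherwise output a uniform sign. By the identity above, the conditional mean of $y$ is (4). Uniform pairs produce $P_1$ instead.

**A learner gives a test.** Let $P$ be $P_1$ or $P_2$. The label is reached with probability at least $1/2$, so $P$ has variation distance at least $1/8$ from $P_0$. Suppose that $H^2(P,\hat M)\le2^{-10}$ with probability at least $0.99$. In that case the variation distance between $P$ and $\hat M$ is at most $1/32$, and the set $X=\{x:\hat M(x)>P_0(x)\}$ satisfies $P(X)-P_0(X)\ge1/16$.

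Draw a fresh string $x$ from the source and a string $x'$ from $P_0$, and accept with probability $(1+\mathbf 1_X(x)-\mathbf 1_X(x'))/2$. For the source $P_0$ this test accepts with probability $1/2$. For $P$ it accepts with probability at least $1/2+1/40$. One of the two simulations above then gives advantage at least $1/80$ against noisy parity. It remains to choose the parameters so that $\Lambda\,\mathcal D_{KL}[P\|M]\to0$. We take $\varepsilon=2^{-11}$ and $\delta=0.01$.

**Part 1.** Take $g=0$, $P=P_1$, and $\beta=2^{-\lceil\ell^{c'}\rceil}$. Then $n,|\Sigma|,D=O(\ell)$, and

$$\mathcal D_{KL}[P\|M]\le-\tfrac12\ln(1-\beta^2)\le\beta^2=16m^4\mu^2.$$

Hence $\Lambda\,\mathcal D_{KL}[P\|M]\le\ell^{O(1)}\mu^a\to0$. For small $c'>0$ the test runs in time less than $2^{\ell^c}$.

**Part 2.** Take $g=\lceil\sqrt\ell\rceil$, $j=\lceil\log_2^2\ell\rceil$, $\beta=2^{-jg-1}$, and $P=P_2$. The alphabet has size $O(m^2+g2^{j\lceil\ell/g\rceil})$, so $\log N=\Theta(\sqrt\ell\log^2\ell)$ and $D\le\log^2N$ for large $\ell$. Each $h_i$ equals $1$ with probability at most $2^{-j}$. Therefore

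$$\mathcal D_{KL}[P\|M]\le2^{-j}\beta^2=\ell^{-\omega(1)}\mu^2,$$

while $\Lambda=\ell^{O(1)}\mu^{-2}$. The test runs in time $2^{o(\ell^c)}$ when $c>1/2$ and $a<2c$. The same holds for smaller $c$, because each example is simulated in time polynomial in $\ell$. ∎

## 8. DIRECTIONS FOR FURTHER RESEARCH

Theorem 3 leaves open whether polynomial time suffices for a larger factor that is still independent of $n$, such as $(D/\mu)^3$. We also do not know whether the factor $\log^2D$ in (1) can be removed, and we have not shown that the factor $D$ in (2) is needed. Finally, our hypothesis has more than $n$ states. It would be useful to obtain the same guarantee with a hypothesis from the comparison class.

## APPENDIX: PROOFS OF TECHNICAL LEMMAS

*Proof of Lemma 2.1.* (1) Write $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and apply Cauchy–Schwarz. For the second claim take $f=\mathbf 1_X-1/2$. The third follows from $|\sqrt{P(X)}-\sqrt{P'(X)}|\le H$.

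(2) Sequences that are never stopped contribute at most $a$ to $H^2$. The others contribute at most the sum of the two stopping probabilities, which is at most $b+(\sqrt a+\sqrt b)^2\le2a+3b$.

(3) Let $f$ and $f'$ be the restrictions of $\sqrt P$ and $\sqrt M$ to the strings with prefix $x$. Then

$$\sqrt{P(x)}\,H_x\le\|f-f'\|_2+\big|\|f\|_2-\|f'\|_2\big|\le2\|f-f'\|_2.$$

This holds also when $M(x)=0$. Square, multiply by $c(x)$, and sum. ∎

*Proof of Lemma 5.1.* Suppose that all estimates so far are accurate. We first bound the number of iterations.

- An update in Trim has $\nu(p)\ge A\,R_d(|p|)+\alpha/2$, so it discards mass at least $\alpha/2$. There are at most $2/\alpha$ such updates.
- An update in Calibrate lowers $\nu_e((y_s-\varphi)^2)$ by at least $2\alpha^2-\alpha^2$. Each call makes at most $\alpha^{-2}$ updates.
- An update in Cancel discards mass between $\lambda/2$ and $2\lambda$ from each of two bins. There are at most $1/\lambda$ such updates in the whole run.

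We abort a run that exceeds these bounds. There are $N^{O(k)}$ monomials, and $1/\alpha=N^{O(k)}$. The functions $w$ and $\varphi$ are stored as lists of updates, and are evaluated on a string by replaying the lists on that same string.

Hoeffding's inequality gives the required accuracy for each estimate. In Trim we also take a union bound over a net of the ball $\|p\|\le1$, whose dimension is $N^{O(k)}$. At most $D^2/\lambda$ pairs $(d,s)$ have $P(y_s)\ge\lambda$, so the initial sample contains them all with probability at least $1-\delta/2$. The total time is $N^{O(k)}\mathrm{poly}(\log(2/\delta))$, and $k=O(\log D\log(D/(\varepsilon\mu)))$.

Items 1 and 2 follow from the stopping conditions, together with the fact that weights only decrease.

For item 3, the definitions give $b(e)\le\kappa(e)a(e)\le b(e)+2\alpha$. Put $a(v)=\sum_\sigma a(v,\sigma)$. Then $\sum_\sigma|a(v)\hat\gamma(v,\sigma)-a(v,\sigma)|\le2|\Gamma|\alpha$. For $v$ other than the root, $a(v)$ is the sum of $b(e)$ over the edges entering $v$, and $R(v)$ is the sum of $\kappa(e)R(e)$. Thus $\sum_e|R(e)-a(e)|$, taken over one level, exceeds its value at the previous level by at most $4E\alpha$. The sum over all levels is at most $4D^2E\alpha=O(\varepsilon_1)$. ∎

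*Proof of Lemma 5.2.* We may assume that $R_d$ is nonzero, and we normalize it, which only increases expectations of nonnegative functions. It is a product over edges, so once the nodes at some levels are fixed, the segments between them are independent. Conditional expectations on events of probability zero are taken to be $0$.

**An orthogonal expansion.** For an interval $I$ of levels, let $F_I$ indicate that no edge in $I$ is marked. Let $\mathbb E_I$ denote expectation given the two end nodes of $I$, and put $g_I=\mathbb E_IF_I$. We write $F_I$ as a sum of *terms*, each with an *order*.

If $I$ is a single level, the terms are $g_I$, of order $0$, and $F_I-g_I$, of order $1$. Otherwise split $I$ into halves $I'$ and $I''$, so that $F_I=F_{I'}F_{I''}$. The terms are then:

- $g_I$, of order $0$;
- $g_{I'}g_{I''}-g_I$, of order $1$;
- the products $f'f''$ of a term of $I'$ and a term of $I''$, not both of order $0$. Such a product has order $1+\mathrm{ord}f'+\mathrm{ord}f''$.

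The terms are orthogonal under $\mathbb E_I$, and those of positive order have mean zero. To see this inductively, condition also on the middle node. The two halves are then independent, so all products of their terms are orthogonal, and all but $g_{I'}g_{I''}$ have mean zero. Finally, $\mathbb E_I[g_{I'}g_{I''}]=g_I$.

Also by induction, a term of order $o$ is bounded by $1$ in absolute value, and depends on the end nodes and at most $o$ further nodes or edges. The number of terms of order $o$ is at most the $o$th Catalan number, and hence at most $4^o$.

**Terms of high order are small.** Let $c=1/(2J+4)$ and

$$\Phi_I=\sum_f(1+c)^{\mathrm{ord}f}\,\mathbb E_If^2.$$

The construction gives

$$\Phi_I=g_I^2+(1+c)(G-g_I^2),$$

where $G=g_I$ for a single level and $G=\mathbb E_I[\Phi_{I'}\Phi_{I''}]$ otherwise. If $\Phi_{I'}\le g_{I'}^{\,a}$ and $\Phi_{I''}\le g_{I''}^{\,a}$ with $0<a\le1$, then $G\le g_I^{\,a}$ by Jensen's inequality. For a single level this holds with $a=1$. When $g_I=0$ we get $\Phi_I=0$. Otherwise

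$$\Phi_I\le g_I^{\,a}\big(1+c(1-g_I^2)\big)\le g_I^{\,a}\big(1+2c\ln(1/g_I)\big)\le g_I^{\,a-2c}.$$

The recursion has at most $J+1$ layers, so the exponent stays positive and $\Phi_I\le1$.

Let $F_j=F_{[1,j]}$ for $1\le j<d$, and let $\pi_j$ be the sum of its terms of order at most $t$. Put $F_0=\pi_0=1$. Then $\pi_j$ has degree at most $t+1$, its norm is at most $(4E)^{t+1}$, and

$$R_d((F_j-\pi_j)^2)\le(1+c)^{-t}\le\xi:=\varepsilon_1r/D^4.$$

**Sandwiching.** Let $\chi_i$ indicate that $e_i$ is marked, so that $F_j=1-\sum_{i\le j}\chi_iF_{i-1}$. Define

$$u_j=\Big(1-\sum_{i\le j}\chi_i\pi_{i-1}\Big)^2.$$

Considering the cases $F_j=1$ and $F_j=0$ separately gives

$$u_j-F_j=\Big(\sum_{i\le j}\chi_i(F_{i-1}-\pi_{i-1})\Big)^2.$$

Thus $u_j\ge F_j$ on all paths, and $R_d(u_j-F_j)\le D^2\xi$. Take $p^+=u_{d-1}$ and $p^-=1-\sum_{i<d}\chi_iu_{i-1}$. Then $p^-\le F\le p^+$ and $R_d(p^+-p^-)\le2D^3\xi$. The degrees are at most $2t+5$, and the norms sum to at most $(4DE)^{2t+5}$. ∎

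*Proof of Lemma 5.3.* In stage $d$, apply Lemma 5.2 with the wrong edges marked, so that $F$ indicates soundness. By Lemma 5.1(1), after Trim

$$\nu(p^+-F)\le\nu(p^+-p^-)\le2A\varepsilon_1r/D+2\lambda^2=O(\varepsilon_1r/D).\tag{5}$$

For a measure $\rho$ on the paths of this stage, define its *price* by

$$\Pi(\rho)=r^{-2}\rho(FH_x^2)+2r^{-1}\rho(p^+-F).$$

Since $H_x\le r/2+H_x^2/(2r)$, for every $z\ge0$,

$$r\rho(F)\le\rho(FH_x)+\rho(p^+-F)+z\quad\Longrightarrow\quad\rho(F)\le\Pi(\rho)+2z/r.\tag{6}$$

We charge a price for two kinds of measures: those discarded by Cancel, and the measures $\nu_e$, at the start of Merge, of the edges that become wrong or are dropped. Within one stage they sum to at most the measure in (5). Along a fixed string, the weights of their sound parts sum to at most $1$, because weight once charged is either discarded or never sound again. By Lemma 2.1(3) and (5), the total price is at most

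$$\Pi^*=4\eta/r^2+O(\varepsilon_1).$$

Let $\varphi$ be returned by Calibrate$(e,s)$. Let $\rho$ be the restriction of $\nu_e$ to one bin of $\varphi$, multiplied by a constant in $[0,1]$. Lemma 5.1(2), applied to $p^+$, gives $|\rho(F(y_s-\varphi))|\le\rho(p^+-F)+2\lambda^2$. On a sound path $x$ that ends in $e$, we have $|P_x(s)-M_{q_e}(s)|\le H_x$. Hence

$$\big|\rho\big(F(\varphi-M_{q_e}(s))\big)\big|\le\rho(FH_x)+\rho(p^+-F)+2\lambda^2.\tag{7}$$

**Wrong edges.** Call an edge $e$ with symbol in $\Sigma$ *faithful* if $\|\mathrm{sig}_e-M_{q_e}\|_\infty\le3r$. When Cancel$(e)$ returns, $|\varphi_s-\mathrm{sig}_e(s)|\le3r/2$ outside a set of $\nu_e$-mass at most $2\lambda/r$. Summing (7) over the bins gives, for $s\in S$,

$$\nu_e(F)\,|\mathrm{sig}_e(s)-M_{q_e}(s)|\le\tfrac32r\,\nu_e(F)+\nu_e(FH_x)+\nu_e(p^+-F)+3\lambda/r.$$

The same holds for $s\notin S$, since then $\mathrm{sig}_e(s)=0$ and $\nu_e(Fy_s)\le\lambda$. By (6), every unfaithful edge satisfies

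$$\nu_e(F)\le\Pi(\nu_e)+6\lambda/r^2.$$

There are at most $DE$ edges. The sound mass on unfaithful edges that are wrong or dropped is therefore at most $\Pi^*+6\varepsilon_1$.

A faithful edge that is not dropped enters a node whose signature is within $9r<\mu/2$ of $M_{q_e}$. That node has label $q_e$, so the edge is not wrong. Edges with symbol $\zeta$ are never wrong. A string is sound at its first wrong edge, and so

$$\theta\le\Pi^*+6\varepsilon_1.$$

Note also that the total unsound mass discarded during the run is at most $\theta$.

**Mass discarded by Merge.** It remains to bound the mass of faithful dropped edges. Fix a stage and a state $q$. The faithful dropped edges with $q_e=q$ have signatures within $6r$ of one another, so in every round they belonged to a single available group. The $W$ chosen groups are disjoint and have total estimated mass at most $2$. Hence these edges have estimated mass at most $2/W$. Over all states and stages, their true mass is at most $2nD/W+DE\alpha=O(\varepsilon_1)$. Thus Merge discards at most $\theta+\Pi^*+O(\varepsilon_1)$.

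**Mass discarded by Cancel.** The two bins in an update are at least $2r$ apart. One of them therefore lies on one side of $M_{q_e}(s)$, at distance at least $r$. Let $\rho$ be the measure discarded from that bin. By (7) and (6),

$$\rho(1)\le\rho(1-F)+\Pi(\rho)+4\lambda^2/r.$$

The whole update discards at most $5\rho(1)$, and there are at most $1/\lambda$ updates. So Cancel discards at most $5(\theta+\Pi^*+4\lambda/r)$. ∎

*Proof of Lemma 5.4.* (1) Give $R'$ the same alarms as $R$. Stop a run when an alarm rings, or when the likelihood ratio $R'/R$ reaches $4$. The affinity $\sum\sqrt{RR'}$ of the cut laws is initially $1$. A move from $v$, after a history with probabilities $\rho$ under $R$ and $\rho'<4\rho$ under $R'$, lowers it by

$$\sqrt{\rho\rho'}\cdot\tfrac12H^2(\hat\gamma(v,\cdot),\gamma_v)\le2\rho\cdot\Delta_v/2.$$

The sum of $\rho\Delta_v/2$ over these histories is at most $h$, by decomposing according to the first alarm. The cut laws therefore have squared distance at most $4h$. By Lemma 2.1(1), the rule stops under $R$ with probability at most $h+4h$. Lemma 2.1(2) gives $H^2(R,R')\le27h$.

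(2) We construct a sum over edges that has mean $2h$ under $R$ and is a martingale under $M$.

Let $c_v$ be the probability that the reference chain, started at $v$, rings no alarm at any later node. Decomposing according to the last alarm gives

$$\sum_vR(v)c_v\Delta_v=2h.\tag{8}$$

For the same reason, the expected sum of $c_v\Delta_v$ along a run started at any node is at most $2$. Put

$$\psi_v(\sigma)=\frac{\hat\gamma(v,\sigma)-\gamma_v(\sigma)}{\hat\gamma(v,\sigma)+\gamma_v(\sigma)},\qquad f(v,\sigma)=c_v\Big(\psi_v(\sigma)-\sum_{\sigma'}\gamma_v(\sigma')\psi_v(\sigma')\Big).$$

Then $|f|\le2$. Under $\gamma_v$, the function $f(v,\cdot)$ has mean $0$ and second moment at most $c_v\Delta_v$. Under $\hat\gamma(v,\cdot)$ it has mean $c_v\Delta_v$ and second moment at most $2c_v\Delta_v$.

Write $Y_I=\sum_{j\in I}f(e_j)$ and $Y_d=Y_{[1,d]}$. Let $T$ be the first level that the string does not survive, or $D$ if there is none. By (8) and Lemma 5.1(3),

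$$\mathbb E_PY_T=\sum_ea(e)f(e)=2h+O(\varepsilon_1),\qquad\mathbb E_P\sum_{j\le T}f(e_j)^2=O(h+\varepsilon_1).\tag{9}$$

**A second moment bound.** Under $R$, omit the summands after the chain halts. Let $X_I$ be the sum of $c_v\Delta_v$ over the nodes from which the edges in $I$ are drawn. The difference $Y_I-X_I$ is a sum of martingale differences, with second moment at most $2\mathbb E_RX_I$. The remark after (8) gives $\mathbb E_RX_I^2\le4\mathbb E_RX_I$. Hence $\mathbb E_RY_I^2\le12\mathbb E_RX_I$.

Since $Y_I^2$ is a nonnegative polynomial of degree two and norm at most $Z$, Lemma 5.1(1) gives

$$\mathbb E_P\big[Y_I^2\,\mathbf 1[\text{the string survives level }\max I]\big]\le12A\,\mathbb E_RX_I+2\lambda^2.$$

Sum this over the dyadic intervals in $[1,D]$. There are at most $2D$ of them, and they form $J$ families of disjoint intervals. By (8), the sum is at most $24AJh+O(\varepsilon_1)$.

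Every interval $[1,d]$ is a disjoint union of at most $J$ dyadic intervals, and if $d<T$ the string survives them all. Apply Cauchy–Schwarz to this union, and use (9) for the last summand $f(e_T)$. For $Y^*=\max_{d\le T}|Y_d|$ we obtain

$$\mathbb E_P(Y^*)^2=O(J^2(h+\varepsilon_1)).\tag{10}$$

**Comparison with $M$.** Let $T'$ be the minimum of $T$ and the first level $d$ at which $e_d$ is wrong or the prefix $x$ satisfies $P(x)<M(x)/4$. By Lemma 2.1(1), $\Pr_P[T'<T]\le\theta+\eta$.

Now draw the string from $M$, keeping the same weights and the same law of $U$. Before $T'$, the next symbol at node $v$ has law $\gamma_v$, so $Y_{\min(d,T')}$ is a martingale and $\mathbb E_MY_{T'}=0$. The probability of being at $v$ before $T'$ is at most $4\sum_\sigma a(v,\sigma)$. Hence $\mathbb E_MY_{T'}^2=O(h+\varepsilon_1)$, by (8) and Lemma 5.1(3).

Lemma 2.1(1), Cauchy–Schwarz, and (10) now give

$$\mathbb E_PY_T=(\mathbb E_P-\mathbb E_M)Y_{T'}+\mathbb E_P[Y_T-Y_{T'}]=O\Big(J\sqrt{(\eta+\theta)(h+\varepsilon_1)}\Big).$$

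Comparing with (9), we get $h+\varepsilon_1=O(J^2(\eta+\theta)+\varepsilon_1)$. ∎

*Proof of Lemma 5.5.* By Lemma 5.1(3), the expected sum of $\ln(1/\kappa(e))$ over the edges that a string survives is

$$\sum_eb(e)\ln\frac1{\kappa(e)}\le\sum_eb(e)\ln\frac{a(e)}{b(e)}\le\sum_e(a(e)-b(e))=K,$$

where terms with $b(e)=0$ are omitted from the first two sums. Since $\ln64>4$, Markov's inequality gives

$$\Pr_P\Big[\text{the string survives some level }d\text{ with }\prod_{j\le d}\kappa(e_j)<\tfrac1{64}\Big]\le K/4.\tag{11}$$

For a path $x$ of length $d$, let $L(x)=\prod_{j<d}\kappa(e_j)$. Then $R_d(x)=L(x)\hat P(x)$. If $x$ is sound, then also $R'_d(x)=L(x)M(x)$.

(1) Consider the first $D$ symbols, and stop at the first $d$ for which $e_d$ is wrong or $\prod_{j\le d}\kappa(e_j)<1/64$. This includes every dropped edge. Each cut sequence $x$ is a sound path with $L(x)\ge1/64$. These paths are prefix-free, so they define disjoint events for the two chains. The cut laws of $M$ and $\hat P$ therefore have squared distance at most $64H^2(R,R')=O(h)$.

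It follows that the cut laws of $P$ and $\hat P$ have squared distance $O(\eta+h)$. Under $P$ the rule stops with probability at most $K+\theta+K/4$. Apply Lemma 2.1(2).

(2) Call a path *excessive* if $P(x)>(A/2)R_d(x)$. An update in Trim discards $\nu(p_+)\ge A\,R_d(p_+)$, where $p_+=\max(p,0)$. At most $(A/2)R_d(p_+)$ of this comes from paths that are not excessive. So $K_1$ is at most twice the probability that, for some $d$, a string survives level $d-1$ and has an excessive prefix of length $d$.

Since $A/2=4\cdot4\cdot64$, an excessive path has at least one of the following properties:

- it is unsound;
- $L(x)<1/64$;
- $P(x)>4M(x)$;
- $M(x)>4\hat P(x)$.

Classify the strings in question by their first prefix with one of these properties, and by the first property in the list that this prefix has. The first three classes have probability at most $\theta$, $K/4$, and $4\eta$, by the definition of $\theta$, by (11), and by Lemma 2.1(1).

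The prefixes in the fourth class form a prefix-free set, and they satisfy $P(x)\le256R'_d(x)$ and $R'_d(x)>4R_d(x)$. By Lemmas 2.1(1) and 5.4(1), their total probability is at most $1024H^2(R,R')=O(h)$. Thus $K_1\le2(\theta+K/4+4\eta)+O(h)$. ∎
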